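# HOW MANY RANDOM BITS A TEST PERTURBATION NEEDS FOR ALMOST SURE IDENTIFICATION OF A LINEAR MODEL AT A POWER RATE

Claude

*Autonomous unpublished manuscript*

*Estimation of a linear regression with bounded inputs chosen by the observer is considered. The noise has bounded second moments, is independent of the observer's coin tosses, and is otherwise arbitrary. A necessary and sufficient condition on the number of tosses made by time $t$ is found for convergence with probability 1 at a power rate. The threshold is $\log_2\log^* t$, where $\log^*$ is the iterated logarithm. When the condition holds, inputs formed by feedback give every rate $t^{-\gamma}$, $\gamma<1/2$. When it fails, a single bounded noise sequence makes the error exceed $1/\ln t$ infinitely often for every outcome of the tosses. The same criterion is obtained for a quadratic function with known Hessian and for a stable linear dynamic object.*

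## 1. INTRODUCTION

Randomized inputs make it possible to estimate parameters with almost no statistical information about the noise. Granichin [1] studied a stochastic approximation procedure with a fading test perturbation, and applied it to signal detection and to identification of a dynamic object. Both applications reduce to a quadratic function, that is, to linear regression. Related randomized procedures appear in [2, 3], and regression under arbitrary noise is developed in [4, 5]. These works use fresh randomness at every step. The deterministic perturbations of [6] rely instead on statistical properties of the noise.

We ask how far the randomness can be reduced while convergence with probability 1 at a power rate is retained. About $\log_2 t$ bits by time $t$ are easily seen to suffice: in the scalar case, use a random row of a Hadamard matrix on each dyadic interval. The closest earlier results known to us are also logarithmic. They concern the secret key needed for communication in the presence of a jammer [7, 8]. Lower bounds on random bits in Monte Carlo algorithms are studied in [9].

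A logarithmic number of bits is indeed necessary if the inputs do not depend on the observations. With feedback, the exact threshold is $\log_2\log^* t$.

Several ideas in the construction have precedents. Feedback and short lists were used against arbitrarily varying channels in [10]. Our labelling step is analogous to increasing the girth of a graph by iterated homology covers, as in [11]. Choosing the candidate with the deepest complete tree resembles Littlestone's algorithm [12].

## 2. THE BASIC RESULT

Let the vector $\theta_*\in\mathbb R^q$ be estimated from the observations

$$y_t=\theta_*^Tx_t+v_t,\qquad t=1,2,\ldots\tag{1}$$

Let $\omega_1,\omega_2,\ldots$ be independent tosses of a fair coin, and let $\beta(t)$ be a nondecreasing sequence of nonnegative integers. We impose two conditions.

1. The input $x_t\in[-1,1]^q$ is a Borel function of $y_1,\ldots,y_{t-1}$ and $\omega_1,\ldots,\omega_{\beta(t)}$. The estimator $\theta_t$ is a Borel function of $y_1,\ldots,y_t$ and the same tosses. Such a rule is called a *$\beta$-procedure*.
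2. The noise sequence is independent of the sequence of tosses, and $\sup_t Mv_t^2<\infty$, where $M$ denotes expectation.

Condition 2 admits any bounded nonrandom noise, even one chosen with knowledge of $\theta_*$ and of the procedure. Unlike the uncorrelatedness condition of [1], it excludes noise that reacts to earlier tosses.

Put $T_0=1$, $T_{k+1}=2^{T_k}$, and $\log^*t=\min\{k:T_k\ge t\}$. The criterion is

$$\sum_{k=0}^{\infty}2^{-\beta(T_k)}<\infty.\tag{2}$$

**THEOREM 1.** (a) *If (2) fails, then for every $\beta$-procedure there are a vector $\theta_*$ with $\|\theta_*\|\le1/2$ and a nonrandom noise with $|v_t|\le1$ such that, for every sequence of tosses,*

$$\|\theta_t-\theta_*\|>1/\ln t\quad\text{for infinitely many }t.\tag{3}$$

(b) *If (2) holds, then there is a $\beta$-procedure with $x_t\in\{-1,1\}^q$ such that, for every $\theta_*$ and every noise satisfying condition 2, with probability 1,*

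$$\|\theta_t-\theta_*\|=O(t^{-\gamma})\quad\text{for all }\gamma<1/2.\tag{4}$$

For $\beta(t)=\lceil c\log_2(1+\log^*t)\rceil$, condition (2) holds exactly when $c>1$. At this threshold the guarantee jumps from worse than logarithmic to the exponent $1/2$ that is optimal for Gaussian white noise.

Feedback is essential for part (b).

**THEOREM 2.** *Suppose that the inputs of a $\beta$-procedure depend only on the tosses. Suppose also that $\|\theta_t-\theta_*\|=O(t^{-\gamma})$ with positive probability whenever $\|\theta_*\|\le1/2$ and the noise is nonrandom with $|v_t|\le1$. Then $\liminf_{t\to\infty}\beta(t)/\log_2t\ge\gamma$.*

Both theorems are proved in the Appendix. Informally, part (b) works as follows. To mislead the observer under one outcome of the tosses, the noise must correlate with the inputs used under that outcome. We make these inputs encode earlier observations to high precision. The noise then carries this record to the other outcomes, which use it to locate $\theta_*$ far more accurately than is yet required. The construction is an existence proof, and no computational efficiency is claimed.

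*Remark.* The procedure works in epochs $k=1,2,\ldots$, governed by integers $R_k\ge2^k$. We prove (4) with the following three relaxations allowed in epoch $k$:

- (i) $Mv_t^2=O(k^2)$.
- (ii) Each observation takes a prescribed number, $O(R_k^2)$, of time units.
- (iii) Each observation contains an additional term, determined by the earlier inputs, whose modulus is at most $4^{-R_k}$ for all large $k$.

## 3. EXAMPLE

Consider the minimization problem of [1] for $B(\theta')=\frac12\|\theta'-\theta_*\|^2$, with $\theta_*$ in the ball $\Theta$ of radius $1/2$ about the origin. The observer chooses points $\theta'_t$ in the unit ball and measures $Y_t=B(\theta'_t)+\xi_t$. The noise $\xi_t$ satisfies condition 2.

The identity

$$Y_t-\tfrac12\|\theta'_t\|^2=\theta_*^T(-\theta'_t)+\left(\xi_t+\tfrac12\|\theta_*\|^2\right)$$

turns any procedure for this problem into a procedure for (1). If (2) fails, Theorem 1(a) therefore gives $\theta_*\in\Theta$ and a noise with $|\xi_t|\le9/8$ for which (3) holds.

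Suppose now that (2) holds. Let $x$ be the next input prescribed by Theorem 1(b), and let $\bar\theta$ be the projection of the current estimator onto $\Theta$. In epoch $k$, put $\delta_k=1/(3k\sqrt q)$ and take two measurements $Y^-$, $Y^+$ at the points $\bar\theta-\delta_kx$, $\bar\theta+\delta_kx$. Then

$$\frac{Y^--Y^+}{2\delta_k}+\bar\theta^Tx=\theta_*^Tx+\frac{\xi^--\xi^+}{2\delta_k}.$$

This is model (1) with relaxations (i) and (ii). Hence (4) holds, and the test perturbation $\pm\delta_kx$ fades.

Thus (2) is the exact criterion for this example. It is consequently necessary for a guaranteed power rate on the wider class of functions considered in [1]. Whether it is sufficient for that whole class is left open.

## 4. IDENTIFICATION OF A STABLE LINEAR DYNAMIC OBJECT

Consider the object

$$y_s+a_1y_{s-1}+\cdots+a_\ell y_{s-\ell}=b_1u_{s-1}+\cdots+b_\ell u_{s-\ell}+v_s\tag{5}$$

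of known order $\ell$, with zero initial data and noise satisfying condition 2. The control $u_s\in[-1,1]$ and the estimator at time $s$ are Borel functions of $y_1,\ldots,y_s$ and the first $\beta(s)$ tosses. Assume that $z^\ell+a_1z^{\ell-1}+\cdots+a_\ell$ has all its zeros in $|z|<1$ and is coprime to $b_1z^{\ell-1}+\cdots+b_\ell$.

Let $g_1,g_2,\ldots$ be the impulse response. As in [1], take $\theta_*=(g_1,\ldots,g_q)^T$, where $q=2\ell$. By coprimeness, the Hankel matrix $(g_{i+j-1})_{i,j\le\ell}$ is nonsingular. The coefficients of (5) are therefore rational functions of $g_1,\ldots,g_q$, smooth near $\theta_*$.

To obtain one observation in epoch $k$, apply zero control for $R_k^2$ steps, then apply the components of $x$ in reverse order, and read the next output. It equals $\theta_*^Tx+\bar v+e$. Here $\bar v$ is the response to the noise alone, and it satisfies condition 2 by stability. The term $e$ comes from earlier controls, and

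$$|e|\le\sum_{i>R_k^2}|g_i|\le4^{-R_k}$$

for large $k$, since the $g_i$ decay geometrically. Theorem 1(b) applies with relaxations (ii) and (iii).

Conversely, let $b_\ell=1+a$ with $|a|\le1/2$, and let all other coefficients vanish. Then $y_s-u_{s-\ell}=au_{s-\ell}+v_s$, and Theorem 1(a) applies. We have obtained the following result.

**THEOREM 3.** *If (2) holds, one procedure estimates the coefficients of every stable coprime object (5) at the rate (4) with probability 1. If (2) fails, then for every procedure there are such an object and a nonrandom noise with $|v_s|\le1$ for which the error in the coefficients exceeds $1/\ln s$ infinitely often, whatever the tosses.*

Unstable objects and the adaptive control problem of [1] are not covered.

## APPENDIX

**Proof of Theorem 1(a).** Put $t_k=T_{3k}$. The terms of (2) do not increase, so $\sum_k2^{-\beta(t_k)}=\infty$.

We first choose binary words $\sigma_k$ of length $\beta(t_k)$, $k\ge1$, so that every infinite binary sequence begins with $\sigma_k$ for infinitely many $k$. Proceed in rounds. Within a round, take a word that extends none of the words already chosen in that round. If there is none, those words cover all sequences, and a new round begins. The cylinders chosen within a round are disjoint, so divergence of the series forces each round to end.

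Take $\theta_*=(a,0,\ldots,0)^T$. We construct compact sets

$$K_k\subset[-1/2,1/2]\times[-1,1]^{t_k}$$

of points $(a,v_1,\ldots,v_{t_k})$. Let $K_0$ be the whole rectangle, which has volume 2.

Given $K_{k-1}$, fix the tosses to be $\sigma_k$. For $t\le t_k$, the change of variables $(a,v_1,\ldots,v_t)\mapsto(a,y_1,\ldots,y_t)$ is a Borel bijection. It preserves volume by Fubini's theorem, since each coordinate is shifted by a function of the preceding ones.

Let $W$ consist of the continuations of points of $K_{k-1}$ for which $|y_s|\le1/2$ at all times $t_{k-1}<s\le t_k$. At these times $|v_s|\le1$. Moreover, $\operatorname{vol}W=\operatorname{vol}K_{k-1}$.

On $W$ we have $|y_s|\le3/2$ for $s\le t_{k-1}$, and $\theta_{t_k}$ is a function of the $y_s$ alone. Hence the part of $W$ where $\|\theta_{t_k}-\theta_*\|\le6^{-t_{k-1}}$ has volume at most

$$2\cdot6^{-t_{k-1}}\,3^{t_{k-1}}=2^{1-t_{k-1}}.$$

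Delete this part, and let $K_k$ be a compact subset of the remainder that loses less than $2^{-k-1}$ more in volume. Since $\sum_{k\ge1}2^{1-t_{k-1}}<3/2$, every $K_k$ has positive volume.

By compactness, some sequence $(a,v_1,v_2,\ldots)$ has its initial segments in all the $K_k$. For this parameter and noise, the error at time $t_k$ exceeds $6^{-t_{k-1}}$ whenever the tosses begin with $\sigma_k$. Finally, $\ln t_k=2^{2^{t_{k-1}}}\ln2>6^{t_{k-1}}$ for large $k$. This proves (3). ∎

Part (b) rests on a procedure of finite duration in which the tosses select an *outcome* $j\in\{1,\ldots,N\}$. Fix an integer $R\ge2$ and put

$$h=2R+4,\qquad \delta=2^{-R},\qquad \eta=\frac{\delta}{80h},\qquad J=\lceil\log_2 4h\rceil.$$

Time is divided into $J$ *labelling blocks* followed by $R$ *measuring blocks*, of nonrandom lengths.

An *instance* is a collection $z=(\theta,v,e^1,\ldots,e^N)$ in which $\|\theta\|\le1$, the mean square of $v_t$ on each block is at most 1, and $|e^j_t|\le\eta$. Under outcome $j$ the observations are $y_t=\theta^Tx_t+v_t+e^j_t$. The letter $c$ denotes absolute constants, which may vary.

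**LEMMA 1.** *There is a Borel procedure with inputs in $\{-1,1\}^q$ that produces an estimate $\hat\theta^r$ at the end of measuring block $r$, after at most $4^r(q+\ln N)\exp(c\ln^2R)$ observations. For every instance, all but at most four outcomes satisfy*

$$\|\hat\theta^r-\theta\|\le2^{1-r}\quad\text{simultaneously for }r=1,\ldots,R.\tag{A.1}$$

The essential point is that the number of exceptional outcomes does not grow with $R$.

**Proof.** *Step 1. Input matrices.* We use the following fact [13, Theorem 4.6.1]. With probability at least $1-2e^{-u^2}$, an $n\times p$ matrix $X$ of independent fair signs satisfies $\big|\|Xw\|-\sqrt n\big|\le c(\sqrt p+u)$ for all unit vectors $w$.

It follows that there is an absolute $c_0\ge1$ with this property. For all $n,q,L$ there are $n\times q$ sign matrices $X(1),\ldots,X(L)$ such that

$$\left\|n^{-1}X_S^TX_S-I\right\|\le\sqrt{c_0|S|(q+\ln L)/n}\tag{A.2}$$

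whenever the right side is at most 1. Here $X_S$ consists of the matrices $X(m)$, $m\in S$, placed side by side. Indeed, take $u^2=|S|\ln(4L)$. The failure probabilities sum to at most $\sum_{D\ge1}2L^D(4L)^{-D}<1$.

For each block we fix such a family. The inputs in the block are the rows of one of its matrices.

*Step 2. Labels.* The initial label is $m^0=j$, and it has $L_0=N$ possible values. Labelling block $i$ has length

$$d_i=\lceil4c_0(2^J+1)(q+\ln L_{i-1})\rceil$$

and uses the matrix indexed by $m^{i-1}$. The deviation in (A.2) is at most $1/2$ for $|S|\le2^J+1$. In particular, for every instance the vector $Y$ of observations in this block satisfies $\|Y\|\le3\sqrt{d_i}$.

Partition $\mathbb R^{d_i}$ into cubes of side $\delta/2$. The new label $m^i$ consists of $j$ and the cube containing $Y$, with one common symbol for all cubes that miss the ball of radius $3\sqrt{d_i}$. The other cubes lie in the ball of radius $4\sqrt{d_i}$, whose volume is at most $17^{d_i}$. We may therefore take $L_i=N(35/\delta)^{d_i}$ as the number of labels.

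Thus $q+\ln L_i\le cR^2(q+\ln L_{i-1})$, and

$$q+\ln L_J\le(q+\ln N)\exp(c\ln^2R).\tag{A.3}$$

A *chain with $k$ positions* is a sequence $j_1,z_1,j_2,\ldots,z_{k-1},j_k$ of outcomes and instances with the following properties.

- Consecutive outcomes differ.
- For $1<s<k$, the instances $z_{s-1}$ and $z_s$ give the same observations in the labelling blocks under $j_s$, and $\|\theta(z_{s-1})-\theta(z_s)\|>\delta$.

Each position $s$ has well-defined observations and labels, namely those of $j_s$ in an adjacent instance.

We claim that *the labels $m^i$ at the two ends of a chain differ if $2\le k\le2^i+1$*, for $i=0,\ldots,J$. For $k=2$ the outcomes themselves differ, which also settles $i=0$.

Let $i\ge1$ and $k\ge3$. Write $X_s,Y_s$ for the input matrix and the observations at position $s$ in block $i$. Comparing positions $s$ and $s+1$ in the instance $z_s$ and summing, we get

$$Y_k-Y_1=\sum_{s=1}^{k-1}(X_{s+1}-X_s)\theta(z_s)+E,\qquad \|E\|\le2^{J+1}\eta\sqrt{d_i}\le\frac{\delta}{5}\sqrt{d_i}.$$

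By induction, the label $m^{i-1}$ at the middle position $s=\lceil k/2\rceil$ occurs at no other position. After terms with equal labels are collected, the coefficient of its matrix is $\theta(z_{s-1})-\theta(z_s)$. So (A.2) gives

$$\|Y_k-Y_1\|>\left(\frac1{\sqrt2}-\frac15\right)\delta\sqrt{d_i}>\frac\delta2\sqrt{d_i}.$$

The two vectors lie in different cubes, which proves the claim.

*Step 3. Measuring blocks and trees.* Let $m(z,j)$ be the final label $m^J$. Measuring block $r$ has length

$$n_r=\lceil512c_0h^24^r(q+\ln L_J)\rceil$$

and uses the matrix $X_r(m(z,j))$. The bound on the number of observations follows from (A.3). In this block the deviation in (A.2) is at most $2^{-r}/(16h)$ for $|S|\le2$, and at most 1 for $|S|\le8\cdot4^r$.

An *instance of level $r$* is an instance specified only through measuring block $r$. Write $V_\rho(z)$ for the vector of the $v_t$ in measuring block $\rho$. We use the following definitions.

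- A pair $(z,j)$ is *heavy* if, for some $\rho$ not exceeding the level of $z$,
$$n_\rho^{-1}\|X_\rho(m(z,j))^TV_\rho(z)\|>2^{-\rho}.\tag{A.4}$$
- An instance $z'$ is a *$j$-neighbour* of $z$ if its level is at most that of $z$, both give the same observations under $j$ through the level of $z'$, and $\|\theta(z')-\theta(z)\|>\delta$.
- A *tree* is a finite rooted tree whose vertices carry pairs. Each inner vertex $(z,j)$ has exactly two children $(z',j')$ and $(z',j'')$, where $z'$ is a $j$-neighbour of $z$ and $j,j',j''$ are distinct.
- A pair is *bad* if it is the root of a tree whose leaves are all heavy. A single vertex is allowed, so heavy pairs are bad.

We claim that *a tree has fewer than $2^h$ heavy vertices at depth at most $2h$.*

Any two vertices at these depths are the ends of a chain with at most $4h$ positions. If one is an ancestor of the other, follow the path between them. Otherwise, pass directly between the two children of their last common ancestor, which share an instance. By Step 2, all these vertices have different labels.

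Let $(z_0,j_0),\ldots,(z_d,j_d)$, $d\le2h$, be the path from the root to a vertex satisfying (A.4), and let $m_0,\ldots,m_d$ be its labels. Every instance on the path has level at least $\rho$. Equality of observations gives

$$V_\rho(z_{s+1})-V_\rho(z_s)=X_\rho(m_s)\big(\theta(z_s)-\theta(z_{s+1})\big)+E_s,\qquad\|E_s\|\le2\eta\sqrt{n_\rho}.$$

Since $m_s\ne m_d$ for $s<d$,

$$n_\rho^{-1}\big\|X_\rho(m_d)^T\big(V_\rho(z_d)-V_\rho(z_0)\big)\big\|\le2h\left(\frac{2\cdot2^{-\rho}}{16h}+2\sqrt2\,\eta\right)\le2^{-\rho-1}.$$

Hence $n_\rho^{-1}\|X_\rho(m_d)^TV_\rho(z_0)\|>2^{-\rho-1}$.

If a set $S$ of $8\cdot4^\rho$ labels had this last property, we would have $n_\rho^{-2}\|X_S^TV_\rho(z_0)\|^2>2$. This contradicts $\|X_S\|^2\le2n_\rho$ and $\|V_\rho(z_0)\|^2\le n_\rho$. The number of heavy vertices in question is therefore less than $\sum_{\rho\le R}8\cdot4^\rho<2^h$, as claimed.

It follows that *no complete tree of depth $h$ consists of bad pairs.* Suppose there is one. Attach to each of its leaves a tree witnessing that the leaf is bad. The resulting finite tree has only heavy leaves.

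In this tree, choose a deepest vertex whose subtree has no leaf at depth less than $h$. Such a vertex exists because the root qualifies. It has $2^h$ descendants at distance $h$, and by its choice the subtree of each of them has a leaf at depth less than $h$. Its own subtree thus has at least $2^h$ heavy vertices at depth less than $2h$, a contradiction.

*Step 4. Estimators.* For a bad pair, let $H(z,j)$ be the greatest depth of a complete tree of bad pairs rooted at it. By Step 3, $0\le H(z,j)<h$.

Say that $z$ *claims* $j$ if $(z,j')$ is bad for at least two outcomes $j'\ne j$. The *strength* $s_j(z)$ of the claim is the second largest of the corresponding numbers $H(z,j')$, counted with multiplicity. If a $j$-neighbour $z'$ of $z$ claims $j$, then joining two trees shows that

$$(z,j)\text{ is bad}\quad\text{and}\quad H(z,j)\ge s_j(z')+1.\tag{A.5}$$

At the end of measuring block $r$, an observer with outcome $j$ who has not yet *locked* proceeds as follows.

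- If some instance of level $r$ reproduces the observations under $j$ and claims $j$, the observer locks onto one of greatest strength. Its parameter serves as $\hat\theta^r,\ldots,\hat\theta^R$.
- Otherwise $\hat\theta^r=n_r^{-1}X_r(m)^TY$, where $m$ is the observer's label and $Y$ is the vector of observations in this block.

Locking does not affect the inputs.

The choice can be made Borel. The relation "this instance reproduces these observations and claims $j$ with strength at least $s$" is a countable union of semialgebraic sets, indexed by the finite tree patterns. Take the largest possible $s$ and the first set in the union with a nonempty fibre. Then use the standard facts that a semialgebraic relation has a semialgebraic projection and a semialgebraic selection.

*Step 5. Exceptional outcomes.* Let $z^r$ be the true instance truncated to level $r$. Put $F_r=\{j:(z^r,j)\text{ is bad}\}$ and $F_0=\varnothing$. These sets increase with $r$.

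Let $j\notin F_r$. If the observer has not locked by block $r$, then, since $(z^r,j)$ is not heavy,

$$\|\hat\theta^r-\theta\|\le\frac{2^{-r}}{16h}+2^{-r}+\sqrt2\,\eta\le2^{1-r}.$$

If the observer has locked by block $r$, then by (A.5) the locked value is within $\delta$ of $\theta$. That value satisfies the required inequality in all remaining blocks. This proves the lemma when $|F_R|\le1$.

Otherwise, let $r$ be the first index with $|F_r|\ge2$. Choose a two-element set $F$ with $F_{r-1}\subset F\subset F_r$. The instance $z^r$ claims every $j\notin F$, so every such outcome locks by block $r$. It can violate (A.1) only by locking exactly at block $r$ onto a $j$-neighbour of $z^r$. In that case (A.5) and the maximality of the chosen strength give

$$(z^r,j)\text{ is bad},\qquad H(z^r,j)\ge s_j(z^r)+1.$$

Suppose that three outcomes have this property, and let $j$ be one of them with the least $H(z^r,j)$. The other two show that $s_j(z^r)\ge H(z^r,j)$, a contradiction. So at most two outcomes outside $F$ violate (A.1), and at most four in all. ∎

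**Proof of Theorem 1(b), with relaxations (i)–(iii).** Put $R_0=10^6$ and $R_k=\lceil\exp(R_{k-1}^{1/3})\rceil$. Then $R_k\ge2R_{k-1}$ and $R_{k+2}\ge2^{R_k}$, so $R_k\ge T_{\lfloor k/2\rfloor}$.

Let epoch $k$ start at time $t_k$, where $t_1=1$. In this epoch, run the procedure of Lemma 1 with

$$R=R_k,\qquad N=N_k=2^{\min\{\beta(t_k),\,k\}}.$$

The outcome is given by the first $\log_2N_k$ tosses. Divide the observations by $R_k$ before passing them to the procedure, and multiply its estimates by $R_k$. The times $t_k$ are nonrandom, and $t_k\ge R_{k-1}$ for $k\ge2$. Hence (2) implies $\sum_k1/N_k<\infty$.

We check that the scaled data form an instance. For large $k$ we have $\|\theta_*\|\le R_k$, and the scaled terms in (iii) are at most $\eta$ in modulus. Since $N_k$ does not decrease, for fixed noise these terms are determined by the outcome of epoch $k$, and they serve as the $e^j_t$. There are $O(R_k)$ blocks in the epoch. By Markov's inequality and (i), the mean square of the noise exceeds $R_k^2$ on some block with probability $O(k^2/R_k)$.

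The outcome is uniform and independent of the noise. Thus (A.1) fails in epoch $k$ with probability at most $4/N_k+O(k^2/R_k)$. By the Borel–Cantelli lemma, with probability 1 it holds in all sufficiently late epochs.

In the first epoch set $\theta_t=0$. In epoch $k\ge2$, keep the final estimate of epoch $k-1$ until measuring block $R_{k-1}$ ends, and afterwards use the latest estimate.

At a time $t$ in epoch $k$, let $r$ be the larger of $R_{k-1}$ and the number of measuring blocks completed in this epoch. With probability 1, for all large $k$,

$$\|\theta_t-\theta_*\|\le R_k2^{1-r},\qquad t=O\!\left(4^r\,k(q+k)R_k^2\exp(c\ln^2R_k)\right).$$

Here $k\le R_k$ and $\ln^2R_k=O(R_{k-1}^{2/3})=o(r)$. Consequently the error is at most $2^{-r+o(r)}$, while $t\le4^{r+o(r)}$. This proves (4). ∎

**Proof of Theorem 2.** For $k\ge1$ and a word $\sigma$ of length $\beta(2^k)$, let $x_t^\sigma$ be the first coordinate of the input under the tosses $\sigma00\ldots$. Let the variables $\zeta_{k,\sigma}$ be independent and uniform on $[-A_k,A_k]$, where $A_k=2^{-\beta(2^k)}/(4k^2)$. Put

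$$a=-\sum_{k,\sigma}\zeta_{k,\sigma},\qquad \theta_*=(a,0,\ldots,0)^T,\qquad v_t=\sum_{k,\sigma}\zeta_{k,\sigma}x_t^\sigma.$$

Both $|a|$ and $|v_t|$ are at most $\sum_k1/(4k^2)<1/2$.

If the tosses begin with $\sigma$, then $\zeta_{k,\sigma}$ cancels from the observations through time $2^k$. Given the tosses and all the other variables $\zeta$, the estimator $\theta_{2^k}$ is therefore fixed, while $a$ is uniform on an interval of length $2A_k$. Hence

$$P\{\|\theta_{2^k}-\theta_*\|\le A_k/k^2\}\le k^{-2}.$$

By the Borel–Cantelli lemma and Fubini's theorem, the $\zeta_{k,\sigma}$ can be fixed so that, with probability 1 over the tosses, the error at time $2^k$ exceeds $2^{-\beta(2^k)}/(4k^4)$ for all large $k$. The assumed rate then gives $\beta(2^k)\ge\gamma k-4\log_2k-O(1)$. Since $\beta$ does not decrease, the theorem follows. ∎

## LITERATURE CITED

1. O. N. Granichin, "Procedure of stochastic approximation with disturbances at the input," *Autom. Remote Control*, 53, No. 2 (1992).
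2. B. T. Polyak and A. B. Tsybakov, "Optimal order of accuracy of search algorithms in stochastic optimization," *Probl. Inf. Transm.*, 26, No. 2 (1990).
3. J. C. Spall, "Multivariate stochastic approximation using a simultaneous perturbation gradient approximation," *IEEE Trans. Autom. Control*, 37, No. 3 (1992).
4. A. V. Goldenshluger and B. T. Polyak, "Estimation of regression parameters with arbitrary noise," *Math. Methods Statist.*, 2, No. 1 (1993).
5. O. N. Granichin, "Linear regression and filtering under nonstandard assumptions (arbitrary noise)," *IEEE Trans. Autom. Control*, 49, No. 10 (2004).
6. S. Bhatnagar, M. C. Fu, S. I. Marcus, and I-J. Wang, "Two-timescale simultaneous perturbation stochastic approximation using deterministic perturbation sequences," *ACM Trans. Model. Comput. Simul.*, 13, No. 2 (2003).
7. R. Ahlswede, "Elimination of correlation in random codes for arbitrarily varying channels," *Z. Wahrsch. Verw. Gebiete*, 44 (1978).
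8. A. D. Sarwate and M. Gastpar, "Relaxing the Gaussian AVC," arXiv:1209.2755 (2012).
9. S. Heinrich, "Lower bounds for the number of random bits in Monte Carlo algorithms," arXiv:2012.12774 (2020).
10. R. Ahlswede, "Channels with arbitrarily varying channel probability functions in the presence of noiseless feedback," *Z. Wahrsch. Verw. Gebiete*, 25 (1973).
11. G. Arzhantseva, E. Guentner, and J. Špakula, "Coarse non-amenability and coarse embeddings," *Geom. Funct. Anal.*, 22 (2012).
12. N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, 2 (1988).
13. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press (2018).
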